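# When One Fixed Scenario Suffices for Preprocessing, Optimization Reduces to Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a 0-1 optimization problem whose linear costs are known only to lie in intervals. The preprocessing problem asks whether a given element belongs to an optimal solution for some choice of costs. Lai and Orlin showed that for matroids and for lattices it is enough to examine one scenario, chosen by a rule that does not depend on the cost data. We study all families of feasible sets that have such a rule for every element. They are exactly the families in which no two elements are both substitutes and complements. Our main theorem is that linear optimization over any such family takes polynomial time, given only an oracle that decides whether a partial solution extends to a feasible one. The algorithm needs no description of the family and does not use the rules. If the rule for an element is also given, then the preprocessing problem for that element is solvable in polynomial time. Without the rule, it can require exponentially many oracle calls. We also show that the polytopes of these families have series-parallel faces and are box-totally dual integral, and that each of their tangent cones has an extended formulation of quadratic size.

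**Key Words.** Preprocessing, Interval Costs, Substitutes and Complements, Matroids, Lattices, Oracle Algorithms

## 1. INTRODUCTION

Let $J$ be a set of $n$ elements, and let $\mathbf F$ be a nonempty family of subsets of $J$, called the feasible solutions. For a cost vector $d$, whose entries may have either sign, a solution is *optimal* if it minimizes $d(S)=\sum_{j\in S}d_j$ over $\mathbf F$.

### The Preprocessing Problem.

INSTANCE. A family $\mathbf F$, an element $e\in J$, and an interval $[l_j,u_j]$ for each $j\in J$.

QUESTION. Does $e$ belong to an optimal solution for some $d$ with $l\le d\le u$?

If the answer is no, then $e$ can be discarded before the costs are revealed. A vector $d$ with $l\le d\le u$ is called a *scenario*.

Lai and Orlin [19] proved that this problem is NP-complete for acyclic shortest paths, assignments, minimum cuts and disjoint cycles. Chanas and Zieliński [4] proved hardness for critical paths. Recently, Grüne et al. [14] proved $\Sigma_2^p$-completeness for a large class of NP-hard underlying problems.

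Lai and Orlin also gave two polynomial algorithms. For the bases of a matroid, they put $e$ at its lower bound and all other elements at their upper bounds. For a lattice, that is, a family closed under union and intersection, they put all elements at their lower bounds. In each case the optimal solutions of this one scenario decide the question. Results of the same kind are known for spanning trees [26], for matroids [18], and for paths in series-parallel networks [9].

We formalize what these algorithms share. A *scenario rule* for $e$ is a vector $\rho\in[-1,1]^J$ with the following property. For every integer vector $c$ and every integer $K\ge0$, the answer for the intervals $[c_j-K,c_j+K]$ is yes if and only if $e$ belongs to an optimal solution for $c+K\rho$. The rule may depend on $\mathbf F$ and $e$, but not on $c$ or $K$.

A scenario rule reduces preprocessing to optimization. On its face, it says nothing about the difficulty of optimization. For matroids one appeals separately to the greedy algorithm [8], and for lattices to a minimum cut computation [22]. We show that no separate appeal is ever needed. It is enough to be able to solve the following problem, which involves no costs.

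### The Feasibility Problem.

INSTANCE. A family $\mathbf F$ and disjoint subsets $J_1$ and $J_0$ of $J$.

QUESTION. Is there a solution $S\in\mathbf F$ with $J_1\subseteq S$ and $S\cap J_0=\emptyset$?

Our main result is Theorem 5. *If every element has a scenario rule, then any rational linear cost can be minimized over $\mathbf F$ in polynomial time, with access to $\mathbf F$ only through an oracle for the Feasibility Problem.*

When $\mathbf F$ is closed under taking subsets, the oracle is just a test of whether $J_1\in\mathbf F$. Thus, unless P = NP, no NP-hard packing problem with a polynomial membership test has scenario rules on all of its instances. A single algorithm covers matroids, lattices, 0-1 flows in series-parallel networks, stable sets in parity graphs, and families glued together from these along single elements. It is not told which kind of family it faces.

The proof shows that the feasible directions at any solution can be described by a small linear program. Each element sends flow through a series-parallel network that records which other elements it needs. Loads placed on a common element add when they come from substitutes, as in a matching problem. They combine by a maximum when they come from complements, as in a closure problem. The whole program can be recovered from the oracle.

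### Relation to Substitutes and Complements.

The existence of scenario rules turns out to be a condition on substitutes and complements. For network flows these notions were developed by Gale and Politof [11] and by Granot and Veinott [13], and they are tied to Duffin's theorem [7] on series-parallel networks. Provan [23] studied them for constrained linear models. We read them from edge directions, as Baldwin and Klemperer [2] do for demand. Jagadeesan and Teytelboym [16] study goods and bundles that are consistently substitutes or consistently complements, in connection with the existence of equilibrium, and we borrow the word "consistent" from that setting.

The two pure cases, all substitutes and all complements, are the 0-1 versions of the two convexity classes of discrete convex analysis [20]. We allow an arbitrary mixture and assume no network or matrix representation. We know of no earlier polynomial algorithm for this class.

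Section 2 collects notation and the published results that we use. Section 3 characterizes the families with scenario rules and gives examples. Section 4 describes the faces of their polytopes. Section 5 constructs the linear program, and Section 6 gives the algorithms and a lower bound. Section 7 concludes.

## 2. ADDITIONAL NOTATION AND BACKGROUND

### Polyhedral Terminology

We identify sets with their incidence vectors, write $\chi_j$ for a unit vector, and let $x(A)=\sum_{j\in A}x_j$. Let $P$ be the convex hull of $\mathbf F$. An *edge vector* is a difference $S-T$ of two adjacent vertices of $P$.

Distinct elements $i$ and $j$ are *complements* if some edge vector $v$ has $v_iv_j=1$. They are *substitutes* if some edge vector has $v_iv_j=-1$. A pair may be neither. The family $\mathbf F$ is *consistent* if no pair is both.

A *face* of $\mathbf F$ is the set of its members on a nonempty face of $P$, possibly $P$ itself. The *projection* of $\mathbf F$ onto $A\subseteq J$ is $\{S\cap A:S\in\mathbf F\}$. The *twist* of $\mathbf F$ at $Z\subseteq J$ is $\{S\oplus Z:S\in\mathbf F\}$, where $\oplus$ is symmetric difference. Twisting negates the coordinates in $Z$ of every edge vector, and so it preserves consistency.

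**Lemma 1.** *Let $\mathbf F'$ be a projection of a face of $\mathbf F$.*

*(a) Complements in $\mathbf F'$ are complements in $\mathbf F$, and substitutes in $\mathbf F'$ are substitutes in $\mathbf F$. In particular, $\mathbf F'$ is consistent if $\mathbf F$ is.*

*(b) If $\mathbf F'$ has ground set $\{i,j\}$ and contains $\{i\}$ and $\{j\}$, but not both $\emptyset$ and $\{i,j\}$, then $i$ and $j$ are substitutes in $\mathbf F$.*

**Proof.** An edge of a face is an edge of $P$. The preimage of an edge $[S',T']$ of a projection is a face, and each of its vertices projects to $S'$ or to $T'$. The graph of that face is connected, so one of its edges projects onto $[S',T']$. This proves (a). In (b), the vertices $\{i\}$ and $\{j\}$ are adjacent in $\mathbf F'$, and (a) applies. ♦

A *rank vector* of $\mathbf F$ is a vector $a\in\{0,\pm1\}^J$ such that any two distinct elements $i,j$ of its support are substitutes if $a_i=a_j$ and complements if $a_i=-a_j$.

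**Lemma 2.** *Let $\mathbf F$ be consistent, let $a$ be a rank vector, and let $v$ be an edge vector. Then $a\cdot v\in\{0,\pm1\}$. If $a\cdot v\ne0$, then the supports of $a$ and $v$ have exactly one element in common.*

**Proof.** If distinct $i$ and $j$ lie in both supports, then consistency gives $v_iv_j=-a_ia_j$. Hence any two nonzero terms of $\sum_j a_jv_j$ have opposite signs. There are at most two such terms, and if there are two, they cancel. ♦

### Results from the Literature

**Property 1** (Gelfand et al. [12]). *If every edge vector of $\mathbf F$ has the form $\chi_i-\chi_j$, then $\mathbf F$ is the set of bases of a matroid.*

Let $\mathbf M$ be a nonempty family of nonempty subsets of $J$, none containing another. A *blocker* of $\mathbf M$ is an inclusion-minimal set that meets every member of $\mathbf M$. A *two-terminal series-parallel network* is built from single arcs by series and parallel composition. It is acyclic, and each of its arcs lies on a source-sink path.

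**Property 2.** *If each member of $\mathbf M$ meets each blocker in exactly one element, then $\mathbf M$ is the set of source-sink paths of a two-terminal series-parallel network whose arcs are distinct elements of $J$. The network can be found in time polynomial in $n$, given an oracle that tells whether a set contains a member of $\mathbf M$.*

The first statement is Gurvich's characterization of monotone read-once functions [15]; see also [17]. The second is the membership-query algorithm of Angluin, Hellerstein and Karpinski [1]. Conjunction corresponds to series composition, and disjunction to parallel composition.

A *cograph* is a graph with no induced path on four nodes. The *join* of two graphs is their disjoint union together with all edges between them.

**Property 3** (Seinsche [25]). *A cograph with at least two nodes is the disjoint union or the join of two smaller cographs.*

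Such a decomposition is found by computing the components of the graph and of its complement.

## 3. THE FAMILIES THAT HAVE SCENARIO RULES

**Theorem 1.** *Every element has a scenario rule if and only if $\mathbf F$ is consistent. More precisely, the following hold.*

*(a) A scenario rule $\rho$ for $e$ has $\rho_j=-1$ for each complement $j$ of $e$, and $\rho_j=1$ for each substitute $j$ of $e$.*

*(b) Let $\mathbf F$ be consistent, and let the intervals be arbitrary. Let $d^*$ be any scenario that equals $l$ on $e$ and its complements, and equals $u$ on its substitutes. Then the answer to the Preprocessing Problem is yes if and only if $e$ belongs to an optimal solution for $d^*$.*

**Proof.** (a) Let $v=S-T$ be an edge vector with $v_e=1$, and let $q$ be the size of its support. Choose an integer vector $d^0$ for which $S$ and $T$ are the only optimal solutions. Let $c=(2n+1)d^0+q\chi_e$ and $K=1$.

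In every scenario $d$, all other solutions cost more than $S$ and $T$, and
$$d(S)-d(T)=q+(d-c)\cdot v.$$
This is zero for $d=c-v$, so the answer is yes. The rule must therefore satisfy $q+\rho\cdot v\le0$, which forces $\rho_j=-v_j$ on the support of $v$. This proves (a). It follows that $\mathbf F$ is consistent if every element has a rule.

(b) We may assume that $e$ belongs to some but not all solutions. Let
$$g(d)=\min\{d(S):e\in S\in\mathbf F\}-\min\{d(T):e\notin T\in\mathbf F\}.$$
Then $e$ belongs to an optimal solution for $d$ if and only if $g(d)\le0$.

The function $g$ is continuous and piecewise linear. For almost all $d$, the two minimizers $S$ and $T$ are unique, and the gradient of $g$ is $S-T$. Changing $d_e$ does not change the two minimizers, and for one value of $d_e$ they are the only optimal solutions. So $S-T$ is an edge vector whose entry at $e$ is 1.

By consistency, $g$ is nondecreasing in $d_e$ and in the costs of the complements of $e$. It is nonincreasing in the costs of the substitutes, and independent of the remaining costs. Hence $d^*$ minimizes $g$ over all scenarios. This proves (b), which in turn supplies a rule for every element. ♦

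### Examples of Consistent Families

*Matroids and lattices.* An edge vector of the bases of a matroid has the form $\chi_i-\chi_j$, so there are no complements. In a lattice, two incomparable sets are never adjacent, because $S+T=(S\cup T)+(S\cap T)$. So there are no substitutes. For a single required element, Theorem 1 gives the two scenarios of [19].

*Flows.* Let $\mathbf F$ be the 0-1 flows with prescribed supplies in a network with no $K_4$ minor. Edge vectors are signed cycles. By Duffin's theorem [7], two arcs have the same relative direction on all cycles containing both. So $\mathbf F$ is consistent.

*Stable sets.* Two stable sets of a graph are adjacent exactly when their symmetric difference induces a connected subgraph [6]. Thus two nodes are complements when an induced path of even length joins them, and substitutes when one of odd length does. The stable sets are therefore consistent exactly for the parity graphs of Burlet and Uhry [3].

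*Gluing.* Let $\mathbf F_1$ and $\mathbf F_2$ be consistent, with ground sets that share one element $p$. Let $\mathbf F$ consist of the unions of a member of $\mathbf F_1$ and a member of $\mathbf F_2$ that agree on $p$, and assume it is nonempty. An edge vector $v$ of $\mathbf F$ with $v_p=0$ comes from a face that is a product, so it is an edge vector of one part. If $v_p\ne0$, then adjusting the cost of $p$, as in Theorem 1, shows that $v$ restricts to an edge vector of each part. For $i$ and $j$ in different parts, we have $v_iv_j=(v_iv_p)(v_pv_j)$. So $\mathbf F$ is consistent.

*Constraints that overlap along an arbitrary graph.* Take a simple graph without isolated nodes. Give each node a clause and each edge three variables. These variables appear positively in the clause at one end of the edge, and negatively in the clause at the other end. Let $\mathbf F$ be the set of satisfying assignments.

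In the usual linear relaxation, the literals of two neighboring clauses sum to at least 3. Hence the clauses that are tight at any point have disjoint supports. It follows that the relaxation is integral, and that each edge vector changes one variable or exchanges two literals of one clause. Two variables that share two clauses have the same relative sign in both. So $\mathbf F$ is consistent, whatever the graph.

## 4. THE FACES OF A CONSISTENT FAMILY

An *equation* of a face is a vector $a$ such that $a\cdot x$ is constant on the face. A nonzero equation is *minimal* if no nonzero equation has a strictly smaller support. The minimal equations span the space of all equations.

**Theorem 2.** *If $\mathbf F$ is consistent, then every minimal equation of every face is a multiple of a rank vector of $\mathbf F$.*

**Proof.** We use induction on the size of the support, over all consistent families. Let $a$ be a minimal equation of a face. Pass to that face, project onto the support of $a$, and twist at the negative entries of $a$. By Lemma 1, it suffices to prove the following claim.

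*If $\mathbf F$ is consistent and its equations are the multiples of a strictly positive vector $a$, then $a$ is constant and every two elements are substitutes.*

This is trivial for $n=1$. For $n=2$, the polytope is a segment orthogonal to $a$, so $\mathbf F=\{\{1\},\{2\}\}$ and the claim holds. Let $n\ge3$, and note that $P$ has dimension $n-1$.

Let $G$ be any facet of $P$. Its equations form a two-dimensional space, spanned by $a$ and some vector $b$. Let $A_1,\dots,A_m$ be the level sets of the function $j\mapsto b_j/a_j$. We have $m\ge2$.

For each $t$, subtracting a multiple of $a$ from $b$ gives an equation $b^t$ of $G$ with support $J\setminus A_t$. Every equation of $G$ that vanishes on $A_t$ is a multiple of $b^t$, so $b^t$ is minimal. By induction, we may scale $b^t$ to be a rank vector.

On each level set other than $A_t$, the vector $b^t$ has entries $\pm1$ and is proportional to $a$. Hence $a$ takes a single value $\alpha_r$ on each level set $A_r$, and each $b^t$ is constant on each level set.

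Consider any two level sets, say $A_1$ and $A_2$. Choose signs so that $b^2=1$ on $A_1$ and $b^1=1$ on $A_2$. The vectors $b^1$ and $b^2$ span the equations of $G$, and so
$$a=\alpha_1b^2+\alpha_2b^1. \tag{1}$$
Since $b^1$ is not an equation of $\mathbf F$, some edge vector $v$ has $b^1\cdot v\ne0$. Since $a\cdot v=0$, equation (1) and Lemma 2 give $\alpha_1=\alpha_2$.

The two level sets were arbitrary, so $a$ is constant. Scale it to be 1. On a third level set, (1) would read $1=\pm1\pm1$, which is impossible. Thus $m=2$. We have shown that for every facet there is a partition $J=A_1\cup A_2$ such that $A_1$ and $A_2$ are rank vectors that span the equations of the facet.

Now let $v$ be any edge vector. Because $P$ is bounded, some facet is not parallel to $v$. For the partition belonging to that facet, $v(A_1)=-v(A_2)\ne0$. By Lemma 2, $v$ has exactly one nonzero entry in each part. So $v=\chi_i-\chi_j$ for some $i$ and $j$.

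By Property 1, $\mathbf F$ is the set of bases of a matroid. The matroid is connected, since a component would give another equation. Therefore any two elements $i$ and $j$ lie on a common circuit. Remove $j$ from this circuit and extend the remainder to a basis $B$. Then $B-\chi_i+\chi_j$ is a basis adjacent to $B$, so $i$ and $j$ are substitutes. ♦

**Theorem 3.** *Let $\mathbf F$ be consistent.*

*(a) The polytope $P$ is defined by inequalities whose coefficient vectors are rank vectors.*

*(b) The linear space parallel to any face of $P$ is the space of circulations of a network with arc set $J$ and no $K_4$ minor.*

*(c) The polytope $P$ is box-totally dual integral.*

**Proof.** (a) The minimal equations of $P$ define its affine hull. Each facet has a minimal equation that is not an equation of $P$, and this vector or its negative defines the facet. Now apply Theorem 2.

(b) We use two standard facts about matroids [21]. First, a subspace whose vectors of minimal support are multiples of $\{0,\pm1\}$-vectors has a regular matroid, and this matroid determines the subspace up to negating coordinates. Second, a binary matroid with no $M(K_4)$ minor is the cycle matroid of a graph with no $K_4$ minor.

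By Theorem 2, the space $E$ of equations of a face is regular, and so is $E^\perp$. By consistency, any two rank vectors are equal or opposite on their common support. This property of the vectors of minimal support passes to minors of $E$. It fails for the circulations of $K_4$, where two 4-cycles traverse one common arc in the same direction and the other in opposite directions.

So the matroid of $E$ has no $M(K_4)$ minor. Since $M(K_4)$ is self-dual, neither does the matroid of $E^\perp$. The two facts now give (b).

(c) Chervet, Grappe and Robert [5] proved that a polyhedron is box-totally dual integral if and only if the affine hull of each face is defined by a totally unimodular matrix. By (b), a node-arc incidence matrix serves. ♦

Only part (a) is used below.

## 5. A LINEAR PROGRAM FOR THE FEASIBLE DIRECTIONS

Throughout this section, $\mathbf F$ is consistent and contains $\emptyset$. Any given solution can be moved to $\emptyset$ by twisting. "Polynomial time" includes calls to the feasibility oracle.

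Let $C$ be the cone generated by $\mathbf F$, which is the tangent cone of $P$ at $\emptyset$. An *atom* is a member of $\mathbf F$ adjacent to $\emptyset$. The atoms generate $C$, and the elements of an atom are pairwise complements.

The cone $C$ is defined by those inequalities of Theorem 3(a) that are tight at $\emptyset$. Each of them has the form
$$x(A)\le x(B), \tag{2}$$
where $A$ and $B$ are disjoint and the elements of $A$ are pairwise substitutes. There may be exponentially many such inequalities, and we do not know which pairs are substitutes. The next two lemmas extract enough information from the oracle.

Call $j$ *live* if it belongs to some solution. For a live $j$, let $\mathbf M_j$ be the family of inclusion-minimal solutions that contain $j$.

**Lemma 3.** *Let $j$ be live.*

*(a) Every member of $\mathbf M_j$ is an atom.*

*(b) The elements of any blocker of $\mathbf M_j$ are pairwise substitutes.*

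*(c) One can construct in polynomial time a two-terminal series-parallel network $N_j$, with arcs in $J$, whose source-sink paths are the members of $\mathbf M_j$.*

**Proof.** (a) Let $S\in\mathbf M_j$. The solutions contained in $S$ form a face, and $S$ is the only one of them that contains $j$. So $x_j\le x_k$ is valid on this face for every $k\in S$. These inequalities are all tight only at the vertices $\emptyset$ and $S$, which are therefore adjacent.

(b) Let $k$ and $k'$ be distinct elements of a blocker $B$. By the minimality of $B$, some member of $\mathbf M_j$ meets $B$ only in $k$, and another meets it only in $k'$. Consider the face of solutions that contain $j$ and avoid $B\setminus\{k,k'\}$. Each of these solutions contains a member of $\mathbf M_j$, and so it meets $B$. The projection of this face onto $\{k,k'\}$ thus contains $\{k\}$ and $\{k'\}$ but not $\emptyset$. Apply Lemma 1(b).

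(c) By (a), (b) and consistency, each member of $\mathbf M_j$ meets each blocker exactly once. A set $U$ contains a member of $\mathbf M_j$ if and only if some solution contains $j$ and lies in $U$. This takes at most one oracle call, so Property 2 applies. ♦

For each element $k$, let $R_k$ be the set of live elements $j\ne k$ such that $k$ is an arc of $N_j$. These are the elements that may make use of $k$.

**Lemma 4.** *One can construct in polynomial time a cograph $H_k$ with node set $R_k$ in which adjacent nodes are complements and nonadjacent nodes are substitutes.*

**Proof.** Assume that $R_k$ is nonempty. For each $j\in R_k$, use $N_j$ to choose a set $S_j\in\mathbf M_j$ that contains $k$. Let $U$ be the union of these sets, and let $\mathbf F'$ be the face of solutions contained in $U$. By Lemma 3(a), every element of $U$ other than $k$ is a complement of $k$.

We first show that every $S\in\mathbf F'$ that meets $R_k$ contains $k$. Let $j\in S\cap R_k$. Since $S_j$ is minimal, the set $(J\setminus S_j)\cup\{k\}$ meets every member of $\mathbf M_j$. It therefore contains a blocker $B$, and $B\cap S_j=\{k\}$. The set $S$ contains a member of $\mathbf M_j$, so it contains some $k'\in B$. If $k'\ne k$, then $k'$ is a complement of $k$ because $k'\in U$, and a substitute of $k$ by Lemma 3(b). Hence $k'=k$.

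Make $j$ and $j'$ adjacent in $H_k$ if some member of $\mathbf F'$ contains both. This takes one oracle call for each pair.

Project $\mathbf F'$ onto $R_k\cup\{k\}$. By what we just showed, $\emptyset$ is the only member of the projection that does not contain $k$. Its polytope is thus a pyramid with apex $\emptyset$, and every other member is adjacent to $\emptyset$. By Lemma 1(a), adjacent nodes of $H_k$ are complements.

If $j$ and $j'$ are not adjacent, then the projection of $\mathbf F'$ onto $\{j,j'\}$ does not contain $\{j,j'\}$. It contains $\{j\}$ and $\{j'\}$, which come from $S_j$ and $S_{j'}$. By Lemma 1(b), the two nodes are substitutes.

Finally, suppose that $j_1,j_2,j_3,j_4$ is an induced path of $H_k$. Project $\mathbf F'$ onto these four elements. Every member of the projection is a clique of the path, and so it has at most two elements. The members with exactly two elements are $\{j_1,j_2\}$, $\{j_2,j_3\}$ and $\{j_3,j_4\}$, and they form a triangular face. Hence $\{j_1,j_2\}$ is adjacent to $\{j_3,j_4\}$, which makes $j_2$ and $j_3$ substitutes. But they are adjacent in $H_k$ and so are complements, a contradiction. ♦

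Consider the following system in the variables $x_j$ and $y^j_k$. We set $y^j_k=0$ when $k$ is not an arc of $N_j$.

$$x\ge0,\ \text{ and }\ x_j=0\ \text{ if } j \text{ is not live}; \tag{3a}$$

$$y^j \text{ is a nonnegative source-sink flow of value } x_j \text{ in } N_j,\ \text{ for each live } j; \tag{3b}$$

$$\sum_{j\in A}y^j_k\le x_k\ \text{ for each } k\in J \text{ and each stable set } A \text{ of } H_k. \tag{3c}$$

**Theorem 4.** *Let $\mathbf F$ be consistent and contain $\emptyset$. Then $x\in C$ if and only if some $y$ satisfies (3) with $x$. Moreover, one can construct in polynomial time an extended formulation of $C$ with $O(n^2)$ variables and constraints, and with coefficients in $\{0,\pm1\}$.*

**Proof.** The solutions of (3) form a convex cone. To show that every $x\in C$ extends to a solution, it is therefore enough to consider an atom $x=S$.

For each $j\in S$, let $y^j$ be a unit flow along a member of $\mathbf M_j$ contained in $S$. For the other live elements, let $y^j=0$. Then (3a) and (3b) hold. A stable set of $H_k$ consists of pairwise substitutes, so it contains at most one element of $S$. The left side of (3c) is thus at most 1, and it is 0 if $k\notin S$. So (3c) holds.

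Conversely, let $(x,y)$ satisfy (3), and consider one of the inequalities (2). Let $j\in A$ be live. Each member of $\mathbf M_j$ satisfies (2) and meets $A$, so it also meets $B$. Decomposing $y^j$ into paths gives $x_j\le\sum_{k\in B}y^j_k$.

The elements of $A$ are pairwise substitutes, so $A\cap R_k$ is a stable set of $H_k$. Using (3a), the disjointness of $A$ and $B$, and (3c), we obtain
$$x(A)\ \le\ \sum_{k\in B}\ \sum_{j\in A\cap R_k}y^j_k\ \le\ \sum_{k\in B}x_k\ =\ x(B).$$
Hence $x\in C$.

It remains to write (3c) compactly. Decompose each nonempty $H_k$ recursively by Property 3, and introduce one variable for each graph in the decomposition. Impose the following constraints:

- For a single node $j$, the variable is at least $y^j_k$.
- For a disjoint union, it is at least the sum of the variables of the two parts.
- For a join, it is at least each of the variables of the two parts.
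- For $H_k$ itself, it is at most $x_k$.

Under the first three constraints, the least possible value of each variable is the maximum weight of a stable set in its graph. So these $O(n)$ constraints express (3c) for the element $k$. Each network $N_j$ has at most $n$ arcs, and the total size is $O(n^2)$. ♦

## 6. THE OPTIMIZATION AND PREPROCESSING ALGORITHMS

Let $Z$ be a solution, and let $c$ be an integer cost vector. Let $\mathbf F_Z$ be the twist of $\mathbf F$ at $Z$, and let $c'$ be $c$ with its entries on $Z$ negated. Then $c(S\oplus Z)=c(Z)+c'(S)$. A feasibility question about $\mathbf F_Z$ translates into one about $\mathbf F$.

Call a set $U\subseteq J$ *improving* if the cone generated by $\mathbf F_Z$ contains a vector $x$ that is zero outside $U$ and has $c'\cdot x\le-1$. By Theorem 4, this can be tested with a linear program of polynomial size.

**Algorithm 1. Improving a Solution $Z$ of a Consistent Family.**

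**begin**

construct the formulation of Theorem 4 for $\mathbf F_Z$;

**if** $J$ is not improving, **then** declare $Z$ optimal and stop;

$U:=J$;

**for** each $j\in J$, **if** $U\setminus\{j\}$ is improving, **then** $U:=U\setminus\{j\}$;

return $U\oplus Z$;

**end**

**Theorem 5.** *Suppose that every element has a scenario rule, or equivalently that $\mathbf F$ is consistent. Given only a feasibility oracle for $\mathbf F$ and a rational cost vector $c$, one can find an optimal solution in polynomial time. The number of oracle calls is bounded by a polynomial in $n$ alone.*

**Proof.** We first verify Algorithm 1. The generators of the cone are nonnegative. So $U$ is improving if and only if it contains a member $S$ of $\mathbf F_Z$ with $c'(S)<0$. In particular, $Z$ is optimal if and only if $J$ is not improving.

If $Z$ is not optimal, then the final set $U$ is an inclusion-minimal improving set. It contains a member $S$ with $c'(S)<0$. Since $S$ is itself improving, $U=S$. Thus the algorithm returns a solution cheaper than $Z$.

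We pass from improvement to optimization by bit scaling, as in Schulz, Weismantel and Ziegler [24]. A first solution is found with $n$ oracle calls. Scale $c$ to be integral, choose the least $L\ge0$ with $2^L>\|c\|_\infty$, and let $c^t=\lfloor c/2^t\rfloor$. For $t=L,L-1,\dots,0$, apply Algorithm 1 with costs $c^t$ until it declares the current solution optimal.

The entries of $c^L$ are $0$ and $-1$, and the entries of $c^t-2c^{t+1}$ are $0$ and $1$. So each phase starts within $n$ of its optimal value and makes at most $n$ improvements. Algorithm 1 is called at most $(n+1)(L+1)$ times.

Finally, the algorithm of Frank and Tardos [10] replaces $c$, in polynomial time, by an integer vector with entries of $O(n^3)$ bits. The new vector has an inner product of the same sign as $c$ with every $\{0,\pm1\}$-vector, and so it has the same optimal solutions. After this replacement, $L=O(n^3)$. ♦

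Conversely, a feasibility question is an optimization problem with costs in $\{0,\pm1\}$. For consistent families, the two problems are therefore polynomially equivalent. In general they are not unless P = NP, as stable sets in arbitrary graphs show.

The oracle also cannot be weakened to a membership test. The lattices $\{\emptyset\}$ and $\{\emptyset,S\}$ differ on only one membership query, and there are exponentially many choices of $S$.

**Theorem 6.** *Let $\mathbf F$ be consistent. Given a feasibility oracle and a scenario rule $\rho$ for $e$, the Preprocessing Problem for $e$ with arbitrary rational intervals is solvable in polynomial time.*

**Proof.** If $e$ belongs to no solution, the answer is no. Otherwise, let $d^*_j=l_j$ if $j=e$ or $\rho_j=-1$, and let $d^*_j=u_j$ for all other $j$. By Theorem 1, this scenario decides the instance.

Use Theorem 5 to minimize $d^*$ over $\mathbf F$, and over the face of solutions containing $e$. That face is consistent by Lemma 1, and it inherits the oracle. The answer is yes if and only if the two minima are equal. ♦

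Theorem 5 does not need the rules. The next result shows that Theorem 6 does.

**Theorem 7.** *A deterministic algorithm that solves the Preprocessing Problem for all consistent families, given only a feasibility oracle, makes at least $2^{n-1}$ oracle calls in the worst case.*

**Proof.** Let $c_e=3$, let $c_j=0$ for $j\ne e$, and use the intervals $[c_j-2,c_j+2]$. For the family $2^J$ of all subsets, the answer is no, because $d_e\ge1$ in every scenario.

Now let $Z\subseteq J\setminus\{e\}$, and consider $2^J\setminus\{Z\}$. Its twist at $Z$ consists of the 0-1 vectors with $x(J)\ge1$. The edge vectors of that family have the form $\pm\chi_i$ or $\chi_i-\chi_j$, so both families are consistent.

For $2^J\setminus\{Z\}$, take $d_e=1$, $d_j=-2$ on $Z$, and $d_j=2$ elsewhere. Then $Z\cup\{e\}$ is optimal, and the answer is yes.

The oracles for $2^J$ and $2^J\setminus\{Z\}$ differ only on the query $(J_1,J_0)=(Z,J\setminus Z)$. When it runs on $2^J$, the algorithm must therefore make this query for each of the $2^{n-1}$ sets $Z$. ♦

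## 7. SUMMARY AND CONCLUSIONS

The method of one fixed scenario, used by Lai and Orlin for matroids and lattices, works for all elements exactly when no pair of elements is both substitutes and complements. This condition has algorithmic content of its own. Given a feasibility oracle, it makes linear optimization polynomial, and given the rule as well, it makes preprocessing polynomial. It also forces the polytope to be box-totally dual integral, with series-parallel faces.

Our results concern linear costs and a single required element. They do not say that preprocessing is hard for every class without scenario rules. Two questions remain. The first is whether Theorem 5 has a combinatorial algorithm that avoids linear programming. The second is whether it extends to nonlinear set functions with a known, consistent pattern of substitutes and complements. Such an extension would include both submodular function minimization and the maximization of gross substitutes valuations.
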